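# Sharp Size-Independent Rademacher Bounds for Deep Operator Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalani, Karmakar, Kumar and Mukherjee bounded the Rademacher complexity of norm-constrained DeepONets independently of the width. Their theorem grows exponentially with the depth and excludes the ReLU. We determine the order of this complexity for ReLU DeepONets on every dataset. At capacity $\mathcal C$, with branch inputs $x_i$ and trunk inputs $y_i$, it equals $\frac{\mathcal C}{m}\mathbb E\|\sum_{i=1}^m\epsilon_i x_iy_i^\top\|$ up to universal constants, at all widths and depths. The norm here is the spectral norm. The upper bound holds for all positively homogeneous 1-Lipschitz activations. The main step is a contraction principle for products of Lipschitz functions of two linear forms, with no logarithmic loss and no assumption on the data. We also show that this principle fails for general function classes.

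## 1 Introduction

Neural operators learn the map from the data of a differential equation to its solution, so that one training run serves a whole family of equations. A standard architecture for this task is the DeepONet [13], which goes back to [3]. A branch net reads a vector $x\in\mathbb R^{d_1}$ of sensor values of the input function. A trunk net reads a query $y\in\mathbb R^{d_2}$. The prediction is the inner product of the two outputs. Both nets are often very large, so one wants generalization bounds that involve the norms of the weights and not their number.

**Motivations for a Data-Dependent Bound.** Rademacher complexity depends on the class and on the sample. For a norm-constrained linear predictor, the sample enters only through $\sum_i\|x_i\|^2$, up to constants. A DeepONet multiplies functions of two inputs, and then the directions of the inputs matter as well. A bound that sees only their lengths must also cover collinear inputs. It can therefore be loose by a power of the input dimension, even if its dependence on the architecture is optimal.

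### 1.1 Overview of the Known Bound & Our Main Results

Gopalani et al. [5] consider branch and trunk nets of a common depth $n$, with activation $|\cdot|$ and a bound $\mathcal C$ on a capacity recalled in Definition 2. They prove

$$\hat{\mathcal R}_m\le \frac{2^{n-1}\mathcal C}{m}\Big(\sum_{i=1}^m\|x_i\|^2\|y_i\|^2\Big)^{1/2}.\tag{1}$$

We show that the relevant statistic of the sample is

$$\mathcal S:=\mathbb E_\epsilon\Big\|\sum_{i=1}^m\epsilon_i\,x_iy_i^\top\Big\|\ \le\ \Big(\sum_{i=1}^m\|x_i\|^2\|y_i\|^2\Big)^{1/2},\tag{2}$$

where the $\epsilon_i$ are independent uniform signs. The inequality follows by passing to the Frobenius norm and using Jensen's inequality.

**Theorem (Informal Statement of Theorem 4.1).** *For positively homogeneous 1-Lipschitz activations, arbitrary widths and possibly unequal depths, $\hat{\mathcal R}_m=O(\mathcal C\mathcal S/m)$. For ReLU and leaky ReLU, $\hat{\mathcal R}_m=\Theta(\mathcal C\mathcal S/m)$ on every dataset.*

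So a deep ReLU DeepONet class has the same order of complexity as the bilinear predictors $\mathcal C\langle u,x\rangle\langle v,y\rangle$ with $\|u\|,\|v\|\le1$. The main difficulty already appears with one hidden layer, and the following result resolves it.

**Theorem (Informal Statement of Theorem 4.2).** *Applying 1-Lipschitz maps that fix $0$ separately to the two factors of $\langle u,x\rangle\langle v,y\rangle$ increases the Rademacher complexity by at most a universal factor.*

For independent isotropic inputs and large $m$, these results replace the coefficient $2^{n-1}\sqrt{d_1d_2}$ of $\mathcal C/\sqrt m$ in (1) by $O(\sqrt{d_1}+\sqrt{d_2})$. Only second moments are needed for this (Theorem 4.4).

## 2 Related Works

For a single net with bounded Frobenius norms, the exponential depth factor of Neyshabur et al. [17] was reduced to $\sqrt n$ by Golowich et al. [4]. Sellke [18] refined this using operator norms. More recently, Nakhleh and Nowak [16] obtained square-root depth dependence, up to logarithms, for path-norm classes. Shamir [19] obtained width-free bounds for general Lipschitz activations, with sample complexity of order $\varepsilon^{-4}$ up to logarithms. These bounds depend on the data only through the sizes of the inputs. No bound of that kind can improve the order of the right side of (2), because collinear data attain it. For DeepONets themselves, the estimates in [10, 22] depend on the number of parameters.

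Products of bounded classes are usually treated by vector contraction [14], which pays the sup-norms of the factors. Mendelson [15] and Chen and Sanz-Alonso [2] prove sharp chaining bounds for product processes under assumptions on the tails of the data. For sub-Gaussian inputs and one hidden layer, those bounds already give an additive dependence on the two dimensions. Theorem 4.2 is a comparison for an arbitrary fixed sample. We are not aware of an earlier result of this form.

Our proof uses the Bernoulli theorem of Bednorz and Latała [1]. It also adapts Talagrand's chaining of a fixed ellipsoid along dyadic blocks of eigenvectors [20] to an ellipsoid that changes along the chain. Our treatment of depth builds on the observation in [4, 18] that deep Frobenius-bounded nets must be close to rank one or else shrink their inputs.

### 2.1 Comparison to Gopalani et al.

Assumption 1 of [5] forces $\sigma_1(p)\sigma_2(q)$ to depend only on $pq$. For nonzero homogeneous activations, this means that both are linear or both are multiples of $|\cdot|$. The ReLU fails the assumption, as the pairs $(1,1)$ and $(-1,-1)$ show. An appendix of [5] sketches a ReLU extension for bounded data, with additional terms.

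We use the same capacity as [5] and cover its whole class, after rescaling the activations to be 1-Lipschitz. The proof in [5] passes through $2^{n-1}\mathcal C\mathcal S/m$ before relaxing to (1). That step rests on the identity $|p||q|=|pq|$, which has no ReLU analogue.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For positive semidefinite $\Gamma$ we write $\|w\|_\Gamma^2=w^\top\Gamma w$, and set $\lambda_k(\Gamma)=0$ beyond the dimension. The letter $K$ denotes a universal constant that may change between occurrences. We put $\operatorname{clip}(s)=\min(1,\max(0,s))$.

Products, absolute values and the parts $t_\pm=\max(\pm t,0)$ act coordinatewise on $\mathbb R^m$ and elementwise on sets. For example, $PQ=\{pq:p\in P,\ q\in Q\}$. For bounded $U\subset\mathbb R^m$ let

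$$R(U)=\mathbb E\sup_{t\in U}|\langle\epsilon,t\rangle|.$$

This functional is subadditive and is unchanged by taking absolutely convex hulls. We use the Khintchine–Kahane inequality [11] for Euclidean vectors:

$$\sum_i\|w_i\|^2\le2\Big(\mathbb E\Big\|\sum_i\epsilon_iw_i\Big\|\Big)^2,\qquad\text{and hence}\qquad\sup_{t\in U}\|t\|\le\sqrt2\,R(U).\tag{3}$$

## 3 The Mathematical Setup

Call an activation *admissible* if it is positively homogeneous and 1-Lipschitz. Equivalently, $\sigma(t)=\alpha t+\beta|t|$ with $|\alpha|+|\beta|\le1$.

**Definition 1 (DeepONet).** Fix depths $n_B,n_T\ge2$ and an admissible activation for each hidden layer. The branch net is

$$h^{(0)}(x)=x,\qquad h^{(k)}(x)=\sigma_k\big(B_kh^{(k-1)}(x)\big),\qquad f_B(x)=B_{n_B}h^{(n_B-1)}(x).$$

The trunk net $f_T(y)$ is defined in the same way, from matrices $T_1,\dots,T_{n_T}$ and its own activations. The DeepONet is $(x,y)\mapsto\langle f_B(x),f_T(y)\rangle$.

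**Definition 2 (Capacity).** Write $B_{k,j}$ for the $j$-th row of $B_k$, and similarly for the trunk. For any fixed widths, $\mathcal H_{\mathcal C}$ is the class of DeepONets with

$$\Big(\sum_{j,j'}\big|(B_{n_B}^\top T_{n_T})_{jj'}\big|\,\|B_{n_B-1,j}\|\,\|T_{n_T-1,j'}\|\Big)\prod_{k=1}^{n_B-2}\|B_k\|_{\rm F}\prod_{k=1}^{n_T-2}\|T_k\|_{\rm F}\le\mathcal C .$$

When $n_B=n_T=n$, the sum is the quantity bounded by $\mathcal C_{n,n-1}$ in [5]. By Cauchy–Schwarz, the supremum bounded there by $\mathcal C_{-k,-k}$ equals $\|B_{n-k}\|_{\rm F}\|T_{n-k}\|_{\rm F}$. So the class of [5] lies in $\mathcal H_{\mathcal C}$ with $\mathcal C=\mathcal C_{n,n-1}\prod_{k=2}^{n-1}\mathcal C_{-k,-k}$.

**Definition 3 (Rademacher Complexity).** For a sample $(x_i,y_i)_{i\le m}$, put

$$\hat{\mathcal R}_m=\frac1m\,\mathbb E_\epsilon\sup_{g\in\mathcal H_{\mathcal C}}\sum_{i=1}^m\epsilon_ig(x_i,y_i).$$

Its mean over an i.i.d. sample is $\mathcal R_m$. The class is symmetric, so $m\hat{\mathcal R}_m$ is the value of $R$ on its set of evaluation vectors.

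## 4 Results

### 4.1 First Main Result: The Rademacher Complexity of DeepONets on Every Dataset

**Theorem 4.1.** *There is a universal constant $K$ such that, for all depths, widths, admissible activations and samples,*

$$\hat{\mathcal R}_m\le K\,\frac{\mathcal C\,\mathcal S}{m}.$$

*If every activation has the form $\max(t,st)$ with $s\in[0,1]$, in particular for the ReLU, then also*

$$\hat{\mathcal R}_m\ge\frac14\,\frac{\mathcal C\,\mathcal S}{m}.$$

### 4.2 Second Main Result: A Bilinear Contraction Principle

**Theorem 4.2.** *Let $\phi_i,\psi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz and vanish at $0$. For all $x_i\in\mathbb R^{d_1}$ and $y_i\in\mathbb R^{d_2}$,*

$$\mathbb E\sup_{\|u\|,\|v\|\le1}\Big|\sum_{i=1}^m\epsilon_i\,\phi_i(\langle u,x_i\rangle)\,\psi_i(\langle v,y_i\rangle)\Big|\le K\,\mathbb E\Big\|\sum_{i=1}^m\epsilon_ix_iy_i^\top\Big\|.$$

No homogeneity is assumed here. For example, the bound $K\mathcal C\mathcal S/m$ also holds for the nets $\sum_{j,j'}A_{jj'}\tanh\langle u_j,x\rangle\tanh\langle v_{j'},y\rangle$ with $\sum|A_{jj'}|\le\mathcal C$ and $\|u_j\|,\|v_{j'}\|\le1$.

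The usual contraction principle holds for arbitrary classes. Theorem 4.2 does not extend in that way, even for the ReLU.

**Proposition 4.3.** *For every $k\ge1$ there are $m$ and a finite set $P\subset\mathbb R^m$ with $R(PP)\le2$ and $R(P_+P_+)\ge k/2$.*

The proof is in Appendix D.

### 4.3 Generalization Error Bounds for Unbounded Data

Let $(f_i,y_i)$ be i.i.d. copies of a pair $(f,y)$ consisting of an input function and a query. Let $x_i$ and $x$ be the sensor values of $f_i$ and $f$. For a target operator $\mathcal G$ and a loss $\ell$, put $\mathcal L(g)=\mathbb E\,\ell(\mathcal G(f)(y)-g(x,y))$, and let $\hat{\mathcal L}(g)$ be the corresponding sample average.

**Theorem 4.4.** *Suppose that $\ell$ is $L$-Lipschitz, $\mathbb E|\ell(\mathcal G(f)(y))|<\infty$ and $\mathbb E\|x\|^2\|y\|^2<\infty$. Then, for either choice of sign,*

$$\mathbb E\sup_{g\in\mathcal H_{\mathcal C}}\pm\big(\mathcal L(g)-\hat{\mathcal L}(g)\big)\le\frac{KL\,\mathcal C\,\mathbb E\mathcal S}{m}\le KL\,\mathcal C\sqrt{\frac{\mathbb E\|x\|^2\|y\|^2}{m}}.$$

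*The statistic $\mathcal S$ satisfies two finer estimates.*

*(a) On every sample,*

$$\mathcal S^2\le2\ln(d_1+d_2)\,\max\Big\{\Big\|\sum_i\|y_i\|^2x_ix_i^\top\Big\|,\ \Big\|\sum_i\|x_i\|^2y_iy_i^\top\Big\|\Big\}.$$

*(b) Let $x$ and $y$ be independent with finite second moments. Put $M_B^2=\mathbb E\|x\|^2$ and $\mu_B^2=\|\mathbb E xx^\top\|$, and define $M_T,\mu_T$ from $y$ likewise. Then*

$$\tfrac13(M_B\mu_T+M_T\mu_B)\le\lim_{m\to\infty}\frac{\mathbb E\mathcal S}{\sqrt m}\le M_B\mu_T+M_T\mu_B .$$

In case (b), Theorem 4.1 shows that $\sqrt m\,\mathcal R_m$ has asymptotic order exactly $\mathcal C(M_B\mu_T+M_T\mu_B)$ for ReLU DeepONets. The coefficient in [5] is $2^{n-1}\mathcal CM_BM_T$.

The factor $2^{n-1}$ is cancelled in [5] by a Huber loss with parameter $2^{1-n}$, which also shrinks the loss. Theorem 4.4 is depth-free for any fixed Lipschitz loss.

## 5 Discussion

Theorem 4.1 leaves only a universal factor undetermined for ReLU DeepONets under the capacity of Definition 2. That factor is large, so (1) is numerically better for shallow absolute-value nets. The gain in (2) is at most of order $\sqrt{\min(d_1,d_2)}$. It therefore matters when both inputs are high-dimensional, for instance when the query includes many parameters or is passed through a feature map.

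Our nets have no biases, although a first-layer bias can be included by appending a constant input coordinate. We do not prove the matching lower bound for the absolute-value activation. We also do not know whether the upper bound extends to deep nets with non-homogeneous activations.

## 6 Methods

**Outline of the Proof Techniques.** Theorem 4.2 is proved in three steps.

**(a)** We treat the product $a=pq$ as a separate variable. At fixed $a$, the value $\phi(p)\psi(q)$ is only $O(\sqrt{|a|})$-Lipschitz in $(p,q)$.

**(b)** The Bernoulli theorem supplies a chain of approximations to the vector of products, at total cost $O(\mathcal S)$.

**(c)** It remains to approximate $(u,v)$ in a Euclidean seminorm that depends on $a$. At each level we quantize $(u,v)$ on the leading eigenspaces revealed so far. The new components at different levels are orthogonal, so Cauchy–Schwarz sums their costs without a logarithm.

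Theorem 4.1 then follows by removing the layers of one net at a time, while the other net acts as a nonnegative multiplier.

**Lemma 6.1 (The Product as a Variable).** *Let $\phi,\psi$ be 1-Lipschitz and vanish at $0$. There is $F:\mathbb R^3\to\mathbb R$ with $F(pq,p,q)=\phi(p)\psi(q)$, $F(0,p,q)=0$ and*

$$|F(a,p,q)-F(a',p',q')|\le3|a-a'|+5\sqrt{|a|}\,\big(|p-p'|+|q-q'|\big).$$

The proof is in Appendix A. Call nonempty sets $A_0,A_1,\ldots\subset\mathbb R^m$ a *net sequence* if $A_0=\{0\}$ and $\#A_n\le2^{2^n}$.

**Theorem 6.2 (Bednorz–Latała).** *For bounded $U\subset\mathbb R^m$ there are a map $a:U\to\mathbb R^m$ and a net sequence such that, for every $t\in U$,*

$$\|t-a(t)\|_1+\sum_{n\ge0}2^{n/2}\operatorname{dist}(a(t),A_n)\le K\,R(U).$$

This is [1, Theorem 1.1] combined with Talagrand's majorizing measure theorem, stated as equation (1) in [1]. Distances are Euclidean. We may take $A_0=\{0\}$ because $\|a(t)\|\le\|t\|+\|t-a(t)\|_1\le KR(U)$ by (3).

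**Proposition 6.3 (Chaining with a Moving Ellipsoid).** *Let $A\subset\mathbb R^m$ and $\Lambda>0$. Let $(\Sigma_a)_{a\in\mathbb R^m}$ be positive semidefinite $d\times d$ matrices with $\Sigma_0=0$, and let $\Phi:\mathbb R^m\times\mathbb R^d\to\mathbb R^m$ satisfy $\Phi(0,0)=0$. Assume:*

1. *some net sequence satisfies $\sum_n2^{n/2}\operatorname{dist}(a,A_n)\le\Lambda$ for all $a\in A$;*
2. *$\operatorname{tr}\Sigma_a\le\Lambda^2$ for all $a\in A$;*
3. *$\|\Sigma_a-\Sigma_{a'}\|_{\rm F}\le\Lambda\|a-a'\|$ for all $a,a'\in\mathbb R^m$;*
4. *$\|\Phi(a,z)-\Phi(a',z')\|\le\|a-a'\|+\|z-z'\|_{\Sigma_a}$ for all $a,a',z,z'$.*

*Then $R\big(\{\Phi(a,z):a\in A,\ \|z\|\le\sqrt2\}\big)\le K\Lambda$.*

The proof is in Appendix B.

For $k\ge0$, let $P_k$ be the set of vectors $(\langle w,h^{(k)}(x_i)\rangle)_{i\le m}$. Here the activations are fixed, the widths are arbitrary, $\|w\|\le1$, and $\|B_j\|_{\rm F}\le1$ for $j\le k$. Define $Q_k$ from the trunk in the same way. These sets are bounded and symmetric, and $R(P_0Q_0)=\mathcal S$.

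**Proposition 6.4 (Removing the Layers of One Net).** *For every bounded $\Omega\subset[0,\infty)^m$ and every $k$, we have $R(\Omega P_k)\le74\,R(\Omega P_0)$. The same holds for $Q_k$.*

The proof is in Appendix C.

### Proof of Theorem 4.2

Discard the indices with $x_i=0$ or $y_i=0$. For $s>0$, replacing $(x_i,y_i,\phi_i,\psi_i)$ by $(sx_i,\ y_i/s,\ s\phi_i(\cdot/s),\ \psi_i(s\,\cdot)/s)$ preserves the hypotheses and both sides of the claim. So we may assume $\|x_i\|^2=\|y_i\|^2=c_i>0$.

Define the block diagonal matrices

$$H_i=\operatorname{diag}(x_ix_i^\top,\ y_iy_i^\top),\qquad\Sigma_a=\sum_i|a_i|H_i .$$

They satisfy

$$\operatorname{tr}H_i=2c_i,\qquad c_i\le\mathcal S,\qquad\sum_ic_iH_i\preceq2\mathcal S^2I.\tag{4}$$

The second claim is Jensen's inequality, conditionally on $\epsilon_i$. For the third, apply (3) to $w_i=\langle v,y_i\rangle x_i$ with $\|v\|=1$. This gives $\sum_ic_i\langle v,y_i\rangle^2\le2\mathcal S^2$, and the other block is symmetric.

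Apply Theorem 6.2 to $U=P_0Q_0$, and let $A=\{a(t):t\in U\}$. We check the hypotheses of Proposition 6.3 with $\Lambda=K\mathcal S$. The first holds by construction.

For the second, write $t_i=\langle u,x_i\rangle\langle v,y_i\rangle$ and $z=(u,v)$. Then $\|z\|^2\le2$ and $2|t_i|\le z^\top H_iz$. By (4),

$$\operatorname{tr}\Sigma_{a(t)}\le2\sum_ic_i|t_i|+2\mathcal S\,\|t-a(t)\|_1\le4\mathcal S^2+K\mathcal S^2 .$$

For the third, use $\operatorname{tr}(H_iH_j)\ge0$ and $2|\delta_i\delta_j|\le\delta_i^2c_j/c_i+\delta_j^2c_i/c_j$. For any $\delta\in\mathbb R^m$ these give

$$\Big\|\sum_i\delta_iH_i\Big\|_{\rm F}^2\le\sum_i\frac{\delta_i^2}{c_i}\operatorname{tr}\Big(H_i\sum_jc_jH_j\Big)\le4\mathcal S^2\|\delta\|^2 .$$

Now take $\delta=|a|-|a'|$.

For the fourth, let $F_i$ be given by Lemma 6.1 for $(\phi_i,\psi_i)$, and put

$$\Phi(a,(u,v))=\tfrac18\big(F_i(a_i,\langle u,x_i\rangle,\langle v,y_i\rangle)\big)_{i\le m}.$$

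The hypothesis holds because $5\sqrt2\le8$.

The vector $(\phi_i(\langle u,x_i\rangle)\psi_i(\langle v,y_i\rangle))_i$ equals $8\Phi(t,z)$. By Lemma 6.1, its $\ell_1$ distance from $8\Phi(a(t),z)$ is at most $3\|t-a(t)\|_1\le K\mathcal S$. Since $|\langle\epsilon,w\rangle|\le\|w\|_1$, Proposition 6.3 completes the proof. ∎

### Proof of Theorem 4.1

*Upper bound.* Put $k=n_B-1$ and $l=n_T-1$. By homogeneity, the evaluation vector of the $j$-th neuron of the last hidden branch layer lies in $\big(\|B_{k,j}\|\prod_{r<k}\|B_r\|_{\rm F}\big)P_k$. The analogous statement holds for the trunk. A DeepONet is a sum of products of such neurons, with coefficients $(B_{n_B}^\top T_{n_T})_{jj'}$. By Definition 2, its evaluation vector lies in the absolutely convex hull of $\mathcal CP_kQ_l$. Hence $m\hat{\mathcal R}_m\le\mathcal C\,R(P_kQ_l)$.

Write $q=q_+-(-q)_+$ and apply Proposition 6.4 with $\Omega=(Q_l)_+$:

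$$R(P_kQ_l)\le2R\big(P_k(Q_l)_+\big)\le148\,R\big(P_0(Q_l)_+\big).$$

Define $Q_{l+1}$ by appending a ReLU layer, so that $(Q_l)_+\subset Q_{l+1}$. The same argument with the nets exchanged gives

$$R(P_0Q_{l+1})\le2R\big((P_0)_+Q_{l+1}\big)\le148\,R\big((P_0)_+Q_0\big).$$

Finally, Theorem 4.2 with $\phi_i(t)=t_+$ and $\psi_i(t)=t$ gives $R((P_0)_+Q_0)\le K\mathcal S$.

*Lower bound.* Using one neuron per layer shows that $\mathcal H_{\mathcal C}$ contains $\pm\mathcal C\phi(\langle u,x\rangle)\psi(\langle v,y\rangle)$ whenever $\|u\|,\|v\|\le1$. Here $\phi(t)=t_+-st_-$ and $\psi(t)=t_+-s't_-$ are the compositions of the activations, and $s,s'\in[0,1]$. We have

$$\big(\phi(p)-\phi(-p)\big)\big(\psi(q)-\psi(-q)\big)=(1+s)(1+s')\,pq .$$

So $(1+s)(1+s')\,\mathcal C\langle u,x\rangle\langle v,y\rangle$ is a sum of four members of the class. It follows that $\mathcal C\mathcal S\le4m\hat{\mathcal R}_m$. ∎

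### Proof of Theorem 4.4

Symmetrization and the scalar contraction principle ([12]; see also [1, Theorem 2.2]) bound the expected supremum by $2L\mathcal R_m$. Now apply Theorem 4.1 and (2).

Part (a) is the matrix Khintchine bound [21, Theorem 4.1.1],

$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le\Big(2\ln(d_1+d_2)\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|,\Big\|\sum_iX_i^\top X_i\Big\|\Big\}\Big)^{1/2},$$

applied to $X_i=x_iy_i^\top$.

For (b), let $V_B=(\mathbb Exx^\top)^{1/2}$ and $V_T=(\mathbb Eyy^\top)^{1/2}$. By the central limit theorem, $m^{-1/2}\sum_i\epsilon_ix_iy_i^\top$ converges in law to $V_B\Xi V_T$, where $\Xi$ is a standard Gaussian matrix. The sequence is bounded in $L^2$, so the expected norms converge.

The Chevet–Gordon inequality $\mathbb E\|V_B\Xi V_T\|\le\|V_B\|_{\rm F}\|V_T\|+\|V_B\|\|V_T\|_{\rm F}$ ([6]; see [7, Proposition 10.1]) gives the upper bound. Testing on a top eigenvector of $V_T$ gives the lower bound $\mu_T\,\mathbb E\|V_Bg\|$, with $g$ a standard Gaussian vector. By Jensen's inequality in an eigenbasis of $V_B$, this is at least $\sqrt{2/\pi}\,\mu_TM_B$. Averaging with the symmetric bound finishes the proof. ∎

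## References

[1] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.* 180, 2014. arXiv:1305.4292.

[2] J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors II: Asymmetry. arXiv:2505.24144, 2025.

[3] T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6, 1995.

[4] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[5] P. Gopalani, S. Karmakar, D. Kumar and A. Mukherjee. Towards size-independent generalization bounds for deep operator nets. *TMLR*, 2024. arXiv:2205.11359.

[6] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[7] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

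[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[10] S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.

[11] R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Mach. Intell.* 3, 2021.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[15] S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* 126, 2016.

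[16] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[17] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[18] M. Sellke. On size-independent sample complexity of ReLU networks. *Inform. Process. Lett.* 186, 2024.

[19] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[22] Y. Yang. DeepONet for solving nonlinear partial differential equations with physics-informed training. arXiv:2410.04344, 2024.

# Appendix

## A Proof of Lemma 6.1

Let $\chi(s)=\operatorname{clip}(\frac12+\frac12\ln s)$ for $s>0$. Then $\chi(s)+\chi(1/s)=1$, and $\chi(s)=0$ for $s\le1/e$. Put $F(a,p,q)=F_1(a,p)+F_2(a,q)$, where

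$$F_1(a,p)=\chi(p^2/|a|)\,\phi(p)\,\psi(a/p),\qquad F_2(a,q)=\chi(q^2/|a|)\,\phi(a/q)\,\psi(q).$$

Each term is defined to be zero if one of its arguments is zero. If $a=pq\ne0$, the two arguments of $\chi$ are reciprocal, so $F=\phi(p)\psi(q)$. If $a=pq=0$, both sides vanish.

Note that $|\phi(p)\psi(a/p)|\le|a|$. For fixed $p\ne0$, the function $F_1$ is therefore continuous in $a$. It is locally Lipschitz away from $a=0$, and almost everywhere

$$|\partial_aF_1|\le\frac{1}{2|a|}\,|a|+1=\frac32 .$$

For fixed $a\ne0$, it is locally Lipschitz in $p$ and vanishes when $p^2\le|a|/e$. Elsewhere, each of the three terms from the product rule is at most $|a|/|p|$ in absolute value. Hence $|\partial_pF_1|\le3\sqrt{e|a|}\le5\sqrt{|a|}$ almost everywhere.

The same estimates hold for $F_2$. Changing first $(p,q)$ and then $a$ gives the claim. ∎

## B Proof of Proposition 6.3

We use Weyl's inequalities and Cauchy interlacing [9, §4.3]. For positive semidefinite $\Gamma$ define

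$$\kappa_n(\Gamma)=\max_{1\le k\le2^n}(k2^{-n})^2\lambda_k(\Gamma).$$

**Lemma B.1.** *Let $E$ be a subspace of dimension at most $N=2^{n+1}$, and let $\kappa=\kappa_n(\Gamma)$. There is a set $\mathcal N\subset E$ of at most $e^{K2^n}$ points with the following property. For every $w\in E$ with $\|w\|\le1$, some $\nu\in\mathcal N$ satisfies*

$$\|w-\nu\|\le\tfrac12\qquad\text{and}\qquad\|w-\nu\|_\Gamma\le\tfrac12\sqrt\kappa .$$

*Proof.* If $\kappa=0$ then $\Gamma=0$, and we interpret $\Gamma/\kappa$ as $0$. Let $\mathcal N$ be a maximal $\frac12$-separated subset of the Euclidean unit ball of $E$, for the norm $\|\cdot\|_{I+\Gamma/\kappa}$. Maximality gives the approximation property.

The open balls of radius $\frac14$ in this norm around the points of $\mathcal N$ are disjoint, and they lie in the Euclidean ball of radius $\frac54$. Comparing volumes in $E$ gives $\#\mathcal N\le5^N\det(I+\Gamma_E/\kappa)^{1/2}$, where $\Gamma_E$ is the compression of $\Gamma$ to $E$.

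By interlacing and the definition of $\kappa$, we have $\lambda_k(\Gamma_E)\le\lambda_k(\Gamma)\le\kappa(N/k)^2$ for all $k\le N$. So the determinant is at most $\prod_{k\le N}2(N/k)^2\le(2e^2)^N$. ∎

Fix $a\in A$ and $\|z\|\le\sqrt2$. Let $a_n\in A_n$ be nearest to $a$, and put $\delta_n=\|a-a_n\|$. For $n\ge1$ put

$$\Gamma_n=\Sigma_{a_{n-1}}+\Sigma_{a_n},\qquad\kappa_n=\kappa_n(\Gamma_n).$$

**Step 1: the spectral scales are summable.** By hypothesis 3, the matrix $D_n=\Gamma_n-2\Sigma_a$ satisfies $\|D_n\|_{\rm F}\le\Lambda(\delta_{n-1}+\delta_n)$. Let $k\le\min(2^n,d)$ and $j=\lceil k/2\rceil$. Since $2j-1\le k$, Weyl's inequality gives

$$\lambda_k(\Gamma_n)\le2\lambda_j(\Sigma_a)+\|D_n\|_{\rm F}/\sqrt j .$$

We have $k\le2j$ and $j^2\lambda_j(\Sigma_a)\le2\sum_{l\le j}l\lambda_l(\Sigma_a)$. Multiplying by $k^22^{-n}$ and maximizing over $k$, we get

$$2^n\kappa_n\le16\cdot2^{-n}\sum_{l\le2^n}l\,\lambda_l(\Sigma_a)+\sqrt2\,2^{n/2}\|D_n\|_{\rm F}.$$

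Since $\sum_{n:2^n\ge l}2^{-n}\le2/l$, hypotheses 1 and 2 yield

$$\sum_{n\ge1}2^n\kappa_n\le32\operatorname{tr}\Sigma_a+K\Lambda\sum_{n\ge0}2^{n/2}\delta_n\le K\Lambda^2.\tag{5}$$

**Step 2: approximating $z$.** Let $E_0=\{0\}$. Let $E_n$ be the span of $E_{n-1}$ and the top $\min(2^n,d)$ eigenvectors of $\Gamma_n$, so that $\dim E_n\le2^{n+1}$. Let $\mathcal N_n$ be the set from Lemma B.1 for $(E_n,\Gamma_n)$. We choose the eigenvectors and these sets by fixed rules, so they depend only on $(a_1,\dots,a_n)$.

Let $\Pi_n$ be the orthogonal projection onto $E_n$, and put $\zeta_n=(\Pi_n-\Pi_{n-1})z$. The subspaces are nested, so $\sum_n\|\zeta_n\|^2\le2$. Since $\zeta_{n+1}\perp E_n$, for $n\ge1$ we have

$$\|\zeta_{n+1}\|_{\Gamma_n}^2\le\lambda_{2^n}(\Gamma_n)\,\|\zeta_{n+1}\|^2\le\kappa_n\|\zeta_{n+1}\|^2.\tag{6}$$

Start from $z_0=0$ and $s_0=0$. Given $z_{n-1}\in E_{n-1}$, put $w_n=\Pi_nz-z_{n-1}\in E_n$. Let $s_n$ be the least positive multiple of $2^{-n}$ that is at least $\|w_n\|$. Choose $\nu_n\in\mathcal N_n$ approximating $w_n/s_n$, and set $z_n=z_{n-1}+s_n\nu_n$. The error $e_n=\Pi_nz-z_n$ then satisfies

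$$\|e_n\|\le s_n/2,\qquad\|e_n\|_{\Gamma_n}\le s_n\sqrt{\kappa_n}/2.\tag{7}$$

Since $w_n=e_{n-1}+\zeta_n$ and $e_0=0$, we have $s_n\le s_{n-1}/2+\|\zeta_n\|+2^{-n}$. Minkowski's inequality, applied to finite partial sums, gives

$$\Big(\sum_{n\ge1}s_n^2\Big)^{1/2}\le2\big(\sqrt2+1/\sqrt3\big)<4.\tag{8}$$

In particular $e_n\to0$. Also $E_n=\mathbb R^d$ once $2^n\ge d$, so $z_n\to z$.

**Step 3: the length of the chain.** For $n\ge0$ put $\Delta_n=\Phi(a_{n+1},z_{n+1})-\Phi(a_n,z_n)$. By hypothesis 4, $\Phi(a,z)=\sum_{n\ge0}\Delta_n$, and

$$\|\Delta_n\|\le\delta_n+\delta_{n+1}+\|z_{n+1}-z_n\|_{\Sigma_{a_n}}.$$

The last term vanishes for $n=0$, because $\Sigma_{a_0}=0$. For $n\ge1$, write $z_{n+1}-z_n=e_n+\zeta_{n+1}-e_{n+1}$. Both $\Gamma_n$ and $\Gamma_{n+1}$ dominate $\Sigma_{a_n}$, so (6) and (7) give

$$\|z_{n+1}-z_n\|_{\Sigma_{a_n}}\le\sqrt{\kappa_n}\,\big(s_n+\|\zeta_{n+1}\|\big)+\sqrt{\kappa_{n+1}}\,s_{n+1}.$$

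Cauchy–Schwarz, together with (5), (8) and hypothesis 1, now gives

$$\sum_{n\ge0}2^{n/2}\|\Delta_n\|\le K\Lambda.\tag{9}$$

**Step 4: counting.** The pair $(a_n,z_n)$ is determined by $(a_j,s_j,\nu_j)_{j\le n}$. Given the earlier triples, there are at most $2^{2^j}\cdot2^{j+2}\cdot e^{K2^j}$ choices for the $j$-th one. As $(a,z)$ varies, $\Delta_n$ therefore ranges over a deterministic set $\mathcal D_n$ of at most $e^{K2^n}$ vectors. Define

$$Y=\sup_{n\ge0}\ \max_{\Delta\in\mathcal D_n}\frac{|\langle\epsilon,\Delta\rangle|}{2^{n/2}\|\Delta\|},$$

with $0/0=0$. Hoeffding's inequality [8] gives $\mathbb P(Y>r)\le\sum_n2\exp\big(2^n(K-r^2/2)\big)$, so $\mathbb EY\le K$. By (9), $|\langle\epsilon,\Phi(a,z)\rangle|\le K\Lambda Y$ simultaneously for all $(a,z)$. Taking expectations finishes the proof. ∎

## C Proof of Proposition 6.4

The first lemma shows that nonlinear layers align the hidden representations of different inputs. Define

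$$G(h,h')=\|h\|\|h'\|\big(\|h\|\|h'\|-\langle h,h'\rangle\big).$$

**Lemma C.1.** *If $\|W\|_{\rm F}\le1$ and $\sigma(t)=\alpha t+\beta|t|$ is admissible, then*

$$G\big(\sigma(Wh),\sigma(Wh')\big)\le(1-|\beta|/2)\,G(h,h').$$

*Proof.* By homogeneity, assume $\|h\|=\|h'\|=1$. The vectors $u=(h+h')/2$ and $v=(h-h')/2$ are orthogonal, with $\|u\|^2+\|v\|^2=1$ and $G(h,h')=2\|v\|^2$.

Put $X=\|Wu\|^2$ and $Y=\|Wv\|^2$. By orthogonality and $\|W\|_{\rm F}\le1$, there is $\theta\in[0,1]$ with $X\le(1-\theta)\|u\|^2$ and $Y\le\theta\|v\|^2$. Hence

$$X+Y\le1,\qquad Y\le\|v\|^2,\qquad XY\le\|v\|^2/4 .$$

Let $g=\sigma(Wh)$ and $g'=\sigma(Wh')$. Then $\|g\|\|g'\|\le X+Y$. The identity $\big||s+t|-|s-t|\big|=2\min(|s|,|t|)$ and convexity give

$$\|g\|\|g'\|-\langle g,g'\rangle\le\tfrac12\|g-g'\|^2\le2|\alpha|Y+2|\beta|\min(X,Y).$$

Multiply these bounds and use $(X+Y)\min(X,Y)\le2XY$. We obtain $G(g,g')\le(2|\alpha|+|\beta|)\|v\|^2$, and the claim follows from $|\alpha|\le1-|\beta|$. ∎

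The second lemma replaces the usual factor $2$ for absolute values by an additive error, which is small when every vector is nearly of one sign. Its one-coordinate comparison is the one used in the classical contraction principle [12].

**Lemma C.2.** *Let $U\subset\mathbb R^m$ be symmetric. Suppose that $\|t\|\le\rho$ and $\min(\|t_+\|,\|t_-\|)\le\tau$ for all $t\in U$. Then $R(|U|)\le R(U)+3\sqrt{\rho\tau}$.*

*Proof.* By approximation, assume that $U$ is finite. Let $V=\{t\in U:\|t_-\|\le\tau\}$. By symmetry, $V$ and $U$ have the same image under $t\mapsto|t|$. For $J\subset[m]$ put

$$Z_J(\epsilon)=\max_{t\in V}\Big(\sum_{i\in J}\epsilon_i|t_i|+\sum_{i\notin J}\epsilon_it_i\Big),$$

and fix a maximizer $t(\epsilon,J)$. Write $Z=Z_{[m]}$, so that $R(|U|)=\mathbb E\max(Z(\epsilon),Z(-\epsilon))$.

For $\eta>0$ define the weight

$$w(\epsilon)=\operatorname{clip}\Big(\frac12+\frac{Z(\epsilon)-Z(-\epsilon)}{2\eta}\Big).$$

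It satisfies $w(\epsilon)+w(-\epsilon)=1$. The average $w(\epsilon)Z(\epsilon)+w(-\epsilon)Z(-\epsilon)$ falls short of the maximum by at most $\max_{0\le s\le\eta}s(1-s/\eta)/2=\eta/8$. Likewise, the weighted average of $Z_\emptyset(\pm\epsilon)$ is at most $\sup_{t\in U}|\langle\epsilon,t\rangle|$. Hence

$$R(|U|)\le2\,\mathbb E[wZ]+\eta/8,\qquad2\,\mathbb E[wZ_\emptyset]\le R(U).\tag{10}$$

Let $\epsilon^i$ be $\epsilon$ with the $i$-th sign flipped. Then $Z(\epsilon)-Z(\epsilon^i)\le2|t_i(\epsilon,[m])|$. This difference has a symmetric law, so $\sum_i\mathbb E(Z(\epsilon)-Z(\epsilon^i))^2\le8\rho^2$. It follows that

$$\sum_i\mathbb E\big(w(\epsilon)-w(\epsilon^i)\big)^2\le8\rho^2/\eta^2.\tag{11}$$

Now let $J$ be independent of $\epsilon$ and contain each index independently with probability $\theta$. The polynomial $\varphi(\theta)=\mathbb E[wZ_J]$ has derivative

$$\varphi'(\theta)=\sum_i\mathbb E\big[w\,(Z_{J\cup\{i\}}-Z_{J\setminus\{i\}})\big].$$

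Fix $i$, and condition on $J\setminus\{i\}$ and on the signs other than $\epsilon_i$. Let $M_\pm$, $N_\pm$ and $w_\pm$ be the values of $Z_{J\cup\{i\}}$, $Z_{J\setminus\{i\}}$ and $w$ at $\epsilon_i=\pm1$. Then $M_+=\max(N_+,N_-)$ and $M_-\le\min(N_+,N_-)$. Therefore $M_--N_-\le-(M_+-N_+)$.

Let $\xi_i$ be the negative part of the $i$-th coordinate of the chosen maximizer for $M_+$. Then $0\le M_+-N_+\le2\xi_i$. So the conditional mean of the $i$-th summand is

$$\tfrac12\big[w_+(M_+-N_+)+w_-(M_--N_-)\big]\le|w_+-w_-|\,\xi_i .$$

The event $\{\epsilon_i=1,\ i\in J\}$ has probability $\theta/2$ and is independent of $\xi_i$. On this event, $\xi_i=(t_i(\epsilon,J))_-$. Hence $\sum_i\mathbb E\xi_i^2\le2\tau^2/\theta$.

By Cauchy–Schwarz and (11), $\varphi'(\theta)\le4\rho\tau/(\eta\sqrt\theta)$. Integrating over $[0,1]$ and using (10) gives

$$R(|U|)\le R(U)+16\rho\tau/\eta+\eta/8 .$$

The infimum of the error over $\eta>0$ is $2\sqrt{2\rho\tau}\le3\sqrt{\rho\tau}$. ∎

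*Proof of Proposition 6.4.* Write $\sigma_k(t)=\alpha_kt+\beta_k|t|$, and put

$$U_k=\Omega P_k,\qquad\rho=\sup_{t\in U_0}\|t\|,\qquad\gamma_k=\prod_{j=2}^k(1-|\beta_j|/2),$$

with $\gamma_0=\gamma_1=1$. Take $t=\omega p\in U_k$ with $k\ge1$. Summing over the rows of $B_1$ gives $\sum_i\omega_i^2\|B_1x_i\|^2\le\rho^2$. The later operations do not increase norms, so $\|t\|\le\rho$.

Apply Lemma C.1 to layers $2,\dots,k$, and then to the output vector with the identity activation. Whenever $p_i>0>p_j$, this gives

$$2p_i^2p_j^2=G(p_i,p_j)\le\gamma_k\,G\big(h^{(1)}(x_i),h^{(1)}(x_j)\big)\le2\gamma_k\|B_1x_i\|^2\|B_1x_j\|^2 .$$

Multiply by $\omega_i^2\omega_j^2$ and sum over such pairs to get $\|t_+\|^2\|t_-\|^2\le\gamma_k\rho^4$. So Lemma C.2 applies to $U_k$ with $\tau=\gamma_k^{1/4}\rho$. This holds trivially for $k=0$ as well.

Since $\omega\ge0$, homogeneity expresses each element of $U_{k+1}$ as $\sum_jw_j\|B_{k+1,j}\|\,\sigma_{k+1}(t^j)$ with $t^j\in U_k$. By Cauchy–Schwarz, the coefficients have $\ell_1$ norm at most one. Therefore

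$$R(U_{k+1})\le|\alpha_{k+1}|R(U_k)+|\beta_{k+1}|R(|U_k|)\le R(U_k)+3\rho\,|\beta_{k+1}|\gamma_k^{1/8}.$$

For $k\ge1$, the inequality $(1-s)^{1/8}\le1-s/8$ gives $|\beta_{k+1}|\gamma_k^{1/8}\le16(\gamma_k^{1/8}-\gamma_{k+1}^{1/8})$. These terms telescope, and the term $k=0$ is at most $1$. Using (3), we conclude that

$$R(U_k)\le R(U_0)+51\rho\le(1+51\sqrt2)\,R(U_0)\le74\,R(U_0).\qquad∎$$

## D Proof of Proposition 4.3

Build a rooted tree of height $k$ as follows. Each node at level $j<k$ owns a separate block of $n_j$ coordinates and has one child for each $s\in\{\pm1\}^{n_j}$. The number of nodes at level $j$ depends only on $n_0,\dots,n_{j-1}$. We can therefore choose the $n_j$ successively, so large that

$$\mathbb E\max_{\text{blocks }I\text{ at level }j}\Big|\frac1{n_j}\sum_{i\in I}\epsilon_i\Big|\le\frac1k .$$

Associate a vector $p$ with each leaf. On the block of the leaf's level-$j$ ancestor, $p$ equals $s/\sqrt{n_j}$, where $s$ labels the next node on the path. Elsewhere $p$ is zero. Let $P$ be the set of these vectors.

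Consider a product of two vectors in $P$. It equals the constant $1/n_j$ on each level-$j$ block preceding the node where their paths split. It has $\ell_1$ norm one on the block of that node, if there is such a node. It vanishes everywhere else. Hence $R(PP)\le k\cdot\frac1k+1=2$.

Given $\epsilon$, descend from the root, always choosing the child labelled by the restriction of $\epsilon$ to the current block. For the resulting $p$, each level contributes to $\langle\epsilon,p_+p_+\rangle$ the fraction of positive signs in its block. That block is determined by signs at earlier levels, so the fraction has mean $\frac12$. Hence $R(P_+P_+)\ge k/2$. ∎
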